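\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\rO}{\mathrm{O}}
\newcommand{\U}{U_{\beta}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A Short Proof of the Regret Bound for\\ Risk-sensitive Distributional Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret of optimistic distributional reinforcement learning in finite episodic Markov decision processes under the entropic risk measure. Liang and Luo proved that their model-free and model-based algorithms have regret $\tilde{\mathcal{O}}\big(\frac{\exp(|\beta|H)-1}{|\beta|}H\sqrt{S^2AK}\big)$, for $S$ states, $A$ actions, $K$ episodes, horizon $H$ and risk parameter $\beta$.

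We give a short proof of this theorem for the same algorithms, with the same logarithmic factor and an explicit constant. The proof follows the total variation distance between the computed and the true return distributions, which obeys a recursion free of $\beta$. One telescoping product of mean one then turns this recursion into a high-probability bound by Markov's inequality. No exponentially weighted regret decomposition, simulation lemma or Azuma--Hoeffding inequality is needed, and both signs of $\beta$ are treated together. The argument also covers the variants with distribution representation.
\end{abstract}

\section{Introduction}
In risk-sensitive reinforcement learning, a policy is judged by a risk measure of its return. A classical choice is the entropic risk measure (EntRM) \citep{howard1972}, whose parameter $\beta$ makes the agent risk-seeking when positive and risk-averse when negative. Distributional reinforcement learning (DRL) suits such objectives because it estimates the whole law of the return \citep{bellemare2017}.

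\citet{liang2024} joined the two subjects through Risk-sensitive Optimistic Distribution Iteration, which has a model-free version (\texttt{RODI-MF}) and a model-based version (\texttt{RODI-MB}). Their main theorem states that, with probability at least $1-\delta$, each version satisfies
\begin{equation}\label{eq:target}
\Reg(K)=\mathcal{O}\Big(L_H\,H\sqrt{S^2AK\log(SAHK/\delta)}\Big),\qquad L_H\triangleq\frac{e^{|\beta|H}-1}{|\beta|}.
\end{equation}
Their proof converts distributions into exponential utilities at every step. Errors then grow by a factor $e^{\beta r_h}$ per step, and this growth has to be cancelled against shrinking Lipschitz constants, both in the estimation terms and in a martingale term. Yet only the single constant $L_H$ survives in \eqref{eq:target}. This suggests a question:
\begin{center}
\textit{Can the error of these algorithms be summed directly, without carrying the risk parameter along?}
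\end{center}
We show that it can. Measured in total variation, the error is a number $D\in[0,1]$. Along the observed trajectories, we multiply the ratios of $2-D$ to its conditional mean. The product has mean one, so it is rarely large. It also telescopes, so it must be large if the total error far exceeds the sum of the confidence radii.

\subsection{Related Work}
Regret bounds for the EntRM begin with \citet{fei2020}. \citet{fei2021} reached the rate in \eqref{eq:target}, up to logarithms, for the value-based algorithm \texttt{RSVI2}. They introduced the exponentially weighted recursion that also drives the proof of \citet{liang2024}. Sharper guarantees are known for other algorithms, both for regret \citep{hu2023} and for best-policy identification \citep{essakine2026}.

The works closest to our method are \citet{bastani2022} and \citet{chen2024}. For other algorithms, they bound a distance between return distributions by a simulation lemma and apply the Lipschitz property of the risk measure only once. We borrow this order of steps. Propagating total variation errors through distributional Bellman updates is also known, for instance in offline policy evaluation \citep{wu2023}.

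The outline of optimism followed by a count of visits is the standard one \citep{jaksch2010,azar2017,neu2020}. Bounding a nonnegative product of mean one is a classical device that goes back to \citet{ville1939}. What we add is the particular telescoping product \eqref{eq:M}, which we have not seen used in this setting.

\subsection{Contributions}
Our contributions are the following.\\
1. A direct passage from two properties of a single Bellman update to the regret bound (Proposition~\ref{prop:main}). Table~\ref{tab:comp} lists what it replaces.\\
2. A complete proof of \eqref{eq:target} with constant $14$, for every $\beta\neq0$, every $K$ and arbitrary initial states (Theorems~\ref{thm:mf} and~\ref{thm:mb}). The only probabilistic inequalities used are Markov's inequality and Hoeffding's inequality for independent indicators.\\
3. The same bound for the two-atom variants \texttt{RODI-Rep} (Corollary~\ref{cor:rep}).

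The minimax lower bound of \citet{liang2024} is a separate result, and we do not revisit it. Our comparisons refer to the arXiv version of their paper.

\begin{table}[h!]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & \citet{liang2024} & This paper\\
\hline
Propagated error & gap in exponential utility & total variation distance\\
\hline
Weight per step & $e^{\beta r_h}$ & $1$\\
\hline
Lipschitz estimates & at every step, then for the logarithm & one, for the full return\\
\hline
Summation & unrolling, Azuma--Hoeffding, terminal term & one product, Markov\\
\hline
Optimality equations & for the EntRM and for exponential utility & not used\\
\hline
Sign of $\beta$ & two cases & one case\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs of \eqref{eq:target}.}
\label{tab:comp}
\end{table}

\section{Preliminaries}
\subsection{Notations}
Let $[n]\triangleq\{1,\dots,n\}$, $x\vee y\triangleq\max\{x,y\}$ and $[x]^+\triangleq x\vee0$. The point mass at $x$ is $\delta_x$. All distributions below have finite support, and those on $\mathbb{R}$ are identified with their cumulative distribution functions (CDFs). Thus $F(\cdot-r)$ is $F$ shifted to the right by $r$.

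The total variation distance $d(F,G)\in[0,1]$ is half the $\ell_1$ distance between the mass functions. Equivalently, it is the largest amount by which the $F$-probability of a set exceeds its $G$-probability. In particular, $|F(x)-G(x)|\le d(F,G)$. A common shift leaves $d$ unchanged. For probability vectors $p$ and $q$, the triangle inequality in $\ell_1$ gives
\begin{equation}\label{eq:mix}
d\Big(\sum_i p_iF_i,\sum_i q_iF_i\Big)\le d(p,q),\qquad
d\Big(\sum_i p_iF_i,\sum_i p_iG_i\Big)\le\sum_i p_i\,d(F_i,G_i).
\end{equation}

\subsection{Episodic MDP}
The Markov decision process (MDP) has a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions, unknown kernels $P_h(\cdot|s,a)$ and deterministic rewards $r_h(s,a)\in[0,1]$ for $h\in[H]$. We assume $A\ge2$, since a single action incurs no regret. A policy $\pi$ is a sequence of maps $\pi_h:\cS\to\cA$. Before episode $k\in[K]$ the agent picks a policy $\pi^k$. The initial state $s^k_1$ is arbitrary and may depend on the past. Then $a^k_h=\pi^k_h(s^k_h)$ and $s^k_{h+1}\sim P_h(\cdot|s^k_h,a^k_h)$.

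Write $[P_hf](s,a)\triangleq\sum_{s'}P_h(s'|s,a)f(s')$, where the values of $f$ are numbers or distributions. The distributional Bellman operator is $[\cT_h\nu](s,a)\triangleq[P_h\nu](s,a)(\cdot-r_h(s,a))$. The law $\nu^\pi_h(s)$ of the return of $\pi$ from state $s$ at step $h$ satisfies
\begin{equation}\label{eq:eval}
\nu^\pi_{H+1}(s)=\delta_0,\qquad \nu^\pi_h(s)=[\cT_h\nu^\pi_{h+1}](s,\pi_h(s)).
\end{equation}
By the second inequality in \eqref{eq:mix},
\begin{equation}\label{eq:nonexp}
d\big([\cT_h\nu](s,a),[\cT_h\nu'](s,a)\big)\le\sum_{s'}P_h(s'|s,a)\,d\big(\nu(s'),\nu'(s')\big).
\end{equation}

\subsection{Risk Measure}
For $\beta\ne0$, the EntRM is $\U(F)\triangleq\frac1\beta\log\int e^{\beta x}\,dF(x)$. It respects stochastic dominance: if $F(x)\le G(x)$ for all $x$, then $\U(F)\ge\U(G)$. Directly from the definition,
\begin{equation}\label{eq:value}
\U\big([\cT_h\nu](s,a)\big)=r_h(s,a)+\frac1\beta\log\sum_{s'}P_h(s'|s,a)\,e^{\beta\U(\nu(s'))}.
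\end{equation}
For either sign of $\beta$, the right side is nondecreasing in each $\U(\nu(s'))$. Values and regret are defined by
\[
V^\pi_h(s)\triangleq\U(\nu^\pi_h(s)),\qquad V^*_h(s)\triangleq\max_\pi V^\pi_h(s),\qquad
\Reg(K)\triangleq\sum_{k=1}^K\big(V^*_1(s^k_1)-V^{\pi^k}_1(s^k_1)\big).
\]

\begin{lemma}[Lipschitz property]\label{lem:lip}
If $F$ and $G$ are supported on $[0,H]$, then $|\U(F)-\U(G)|\le L_H\,d(F,G)$.
\end{lemma}
\begin{proof}
On $[0,H]$, the function $e^{\beta x}$ takes values in $[m,me^{|\beta|H}]$, where $m=\min\{1,e^{\beta H}\}$. The positive and negative parts of the measure $dF-dG$ each have mass $d(F,G)$. Hence the two integrals of $e^{\beta x}$ differ by at most $m(e^{|\beta|H}-1)\,d(F,G)$. Both lie in $[m,\infty)$, where the logarithm is $1/m$-Lipschitz.
\end{proof}

\section{Approximate Distributional Dynamic Programming}\label{sec:ddp}
All the algorithms in this paper have a common form, which we call a \emph{distribution iteration}. Before episode $k$, the algorithm sets $\nu^k_{H+1}(s)=\delta_0$. For $h=H,\dots,1$, it uses past data to build distributions $\eta^k_h(s,a)$ on $[0,H+1-h]$, and it sets
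\[
\pi^k_h(s)\in\arg\max_a\U(\eta^k_h(s,a)),\qquad \nu^k_h(s)=\eta^k_h(s,\pi^k_h(s)).
\]
Ties are broken arbitrarily. Let $N^k_h(s,a)$ count the visits to $(s,a)$ at step $h$ before episode $k$. Fix $\delta\in(0,1)$ and any $\iota\ge\log(SAHK/\delta)$. The confidence radius of \citet{liang2024} is
\[
c^k_h(s,a)\triangleq\sqrt{\frac{2S\iota}{N^k_h(s,a)\vee1}}.
\]
We need only two properties of each update.

\begin{definition}
A distribution $F$ is an \emph{$\epsilon$-optimistic estimate} of $G$ if $\U(F)\ge\U(G)$ and $d(F,G)\le\epsilon$.
\end{definition}

\begin{proposition}[From one update to the regret]\label{prop:main}
Consider any distribution iteration. Let $\cE$ be the event that $\eta^k_h(s,a)$ is a $2c^k_h(s,a)$-optimistic estimate of $[\cT_h\nu^k_{h+1}](s,a)$ for all $(k,h,s,a)$. Then
\[
\bP\Big(\cE\cap\big\{\Reg(K)>14L_HH\sqrt{S^2AK\iota}\big\}\Big)\le e^{-\iota}.
\]
\end{proposition}
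\begin{proof}
Put $c^k_h\triangleq c^k_h(s^k_h,a^k_h)$ and $D^k_h(s)\triangleq d\big(\nu^k_h(s),\nu^{\pi^k}_h(s)\big)\in[0,1]$. Note that $D^k_{H+1}=0$.

\emph{Optimism.} On $\cE$, we have $\U(\nu^k_h(s))\ge V^\pi_h(s)$ for every policy $\pi$ and state $s$. Indeed, this is clear at step $H+1$. If it holds at step $h+1$, then with $a=\pi_h(s)$ the greedy choice, the event $\cE$ and \eqref{eq:value} give
\[
\U(\nu^k_h(s))\ge\U(\eta^k_h(s,a))\ge\U\big([\cT_h\nu^k_{h+1}](s,a)\big)\ge\U\big([\cT_h\nu^\pi_{h+1}](s,a)\big)=V^\pi_h(s).
\]
By Lemma~\ref{lem:lip}, it follows that $\Reg(K)\le L_H\sum_kD^k_1(s^k_1)$ on $\cE$.

\emph{The product.} Define
\begin{equation}\label{eq:M}
M\triangleq\prod_{k=1}^K\prod_{h=1}^H\frac{2-D^k_{h+1}(s^k_{h+1})}{2-[P_hD^k_{h+1}](s^k_h,a^k_h)}.
\end{equation}
The function $D^k_{h+1}$ is fixed before episode $k$. So each factor is positive and has conditional mean one, given everything that precedes the draw of $s^k_{h+1}$. Hence $\bE[M]=1$, and Markov's inequality gives $\bP(M>e^\iota)\le e^{-\iota}$.

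On $\cE$, the triangle inequality through $[\cT_h\nu^k_{h+1}](s^k_h,a^k_h)$, together with \eqref{eq:eval} and \eqref{eq:nonexp}, yields
\begin{equation}\label{eq:rec}
D^k_h(s^k_h)\le2c^k_h+[P_hD^k_{h+1}](s^k_h,a^k_h).
\end{equation}
Since $2-D^k_h(s^k_h)\ge1$, the denominator in \eqref{eq:M} is therefore at most
\[
2-D^k_h(s^k_h)+2c^k_h\le\big(2-D^k_h(s^k_h)\big)e^{2c^k_h}.
\]
With this substitution the product over $h$ telescopes. Using $1-x/2\le e^{-x/2}$, we get
\[
M\ge\prod_{k=1}^K\frac{2}{2-D^k_1(s^k_1)}\,e^{-2\sum_hc^k_h}\ge\exp\Big(\frac12\sum_kD^k_1(s^k_1)-2\sum_{k,h}c^k_h\Big).
\]
Thus, on $\cE\cap\{M\le e^\iota\}$,
\begin{equation}\label{eq:sum}
\sum_kD^k_1(s^k_1)\le4\sum_{k,h}c^k_h+2\iota.
\end{equation}

\emph{Counting.} A triple $(h,s,a)$ that is visited $n\ge1$ times contributes to $\sum_{k,h}c^k_h$ the amount
\[
\sqrt{2S\iota}\,\sum_{j=0}^{n-1}(j\vee1)^{-1/2}\le\sqrt{2S\iota}\,\Big(2+\int_1^nx^{-1/2}\,dx\Big)=2\sqrt{2S\iota n}.
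\]
The $HSA$ triples share $HK$ visits, so $\sum_{k,h}c^k_h\le2\sqrt2\,H\sqrt{S^2AK\iota}$ by the Cauchy--Schwarz inequality. If $\iota\le K$, then $\iota\le\sqrt{K\iota}$, and the right side of \eqref{eq:sum} is at most $(8\sqrt2+2)H\sqrt{S^2AK\iota}$. If $\iota>K$, the left side is at most $K\le\sqrt{K\iota}$. Since $8\sqrt2+2<14$, the claim follows.
\end{proof}

\section{RODI-MF}\label{sec:mf}
When $N^k_h(s,a)\ge1$, let $\hat P^k_h(\cdot|s,a)$ be the empirical distribution of the observed next states, and let $\hat\cT^k_h$ be $\cT_h$ with $\hat P^k_h$ in place of $P_h$. For $F$ supported on $[0,b]$ and $c>0$, the optimism operator of \citet{keramati2020} is
\[
(\rO_cF)(x)\triangleq\big[F(x)-c\,\mathbb{I}\{x<b\}\big]^+.
\]
\texttt{RODI-MF} \citep[Algorithm 1]{liang2024} is the distribution iteration with
\[
\eta^k_h(s,a)=
\begin{cases}
\rO_{c^k_h(s,a)}\big([\hat\cT^k_h\nu^k_{h+1}](s,a)\big)&\text{if }N^k_h(s,a)\ge1,\\[2pt]
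\delta_{H+1-h}&\text{if }N^k_h(s,a)=0.
\end{cases}
\]
The endpoint $b$ may be taken to be $r_h(s,a)+H-h$ or $H+1-h$. The proof covers both choices.

\subsection{Optimism and Accuracy of One Update}
Define the good event
\[
\cG\triangleq\Big\{d\big(\hat P^k_h(\cdot|s,a),P_h(\cdot|s,a)\big)\le\tfrac12c^k_h(s,a)\ \text{ whenever }N^k_h(s,a)\ge1\Big\}.
\]
We bound its probability by a union bound over subsets, as in \citet{weissman2003}. Recall the inequality of \citet{hoeffding1963}: the average of $n$ independent indicators exceeds its mean by more than $t>0$ with probability at most $e^{-2nt^2}$.

\begin{lemma}[Good event]\label{lem:good}
$\bP(\cG^c)\le\delta-e^{-\iota}$.
\end{lemma}
\begin{proof}
If $S=1$, then $\cG$ always holds. Otherwise $e^\iota\ge SA\ge4$, so $2^Se^{-S\iota}\le e^{-\iota}$. For each $(h,s,a)$, draw in advance an independent sequence of samples from $P_h(\cdot|s,a)$, and reveal the $n$th sample at the $n$th visit. This does not change the law of the interaction. Fix $(h,s,a)$, $n\in[K-1]$ and $B\subseteq\cS$. The frequency of $B$ among the first $n$ samples exceeds $P_h(B|s,a)$ by more than $\frac12\sqrt{2S\iota/n}$ with probability at most $e^{-S\iota}$. Summing over all choices gives $\bP(\cG^c)\le SAH(K-1)e^{-\iota}\le\delta-e^{-\iota}$.
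\end{proof}

The dominance in the next lemma is the property for which \citet{keramati2020} and \citet{liang2024} use the operator.

\begin{lemma}[Optimism operator]\label{lem:op}
Let $F$ and $G$ be supported on $[0,b]$, with $d(F,G)\le c$. Then $\rO_cF$ is a $2c$-optimistic estimate of $G$.
\end{lemma}
\begin{proof}
For $x<b$ we have $(\rO_cF)(x)=[F(x)-c]^+\le G(x)$, and for $x\ge b$ both CDFs equal one. So $\U(\rO_cF)\ge\U(G)$. The operator moves the lowest $\min\{c,1\}$ units of mass of $F$ to $b$ and leaves the rest in place. Hence $d(\rO_cF,F)\le c$, and so $d(\rO_cF,G)\le2c$.
\end{proof}

\subsection{Regret Upper Bound of \texttt{RODI-MF}}
\begin{theorem}[Regret of \texttt{RODI-MF}]\label{thm:mf}
Let $\beta\ne0$, $K\ge1$, $\delta\in(0,1)$ and $\iota\ge\log(SAHK/\delta)$. With probability at least $1-\delta$, \texttt{RODI-MF} satisfies
\[
\Reg(K)\le14\,\frac{e^{|\beta|H}-1}{|\beta|}\,H\sqrt{S^2AK\iota}.
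\]
\end{theorem}
\begin{remark}
\citet{liang2024} use both $\iota=\log(SAHK/\delta)$ and $\iota=\log(2SAHK/\delta)$. Either choice gives \eqref{eq:target}.
\end{remark}
\begin{proof}
We check that $\cG\subseteq\cE$. At an unvisited pair, $\delta_{H+1-h}$ has the largest value among distributions on $[0,H+1-h]$. The distance condition is automatic there, because $c^k_h(s,a)\ge\sqrt{2\log2}>1$. At a visited pair, the first inequality in \eqref{eq:mix} shows that, on $\cG$,
\begin{equation}\label{eq:emp}
d\big([\hat\cT^k_h\nu^k_{h+1}](s,a),[\cT_h\nu^k_{h+1}](s,a)\big)\le c^k_h(s,a),
\end{equation}
so Lemma~\ref{lem:op} applies. By Lemma~\ref{lem:good} and Proposition~\ref{prop:main}, the bound fails with probability at most $(\delta-e^{-\iota})+e^{-\iota}=\delta$.
\end{proof}

\section{RODI with Distribution Representation}
To keep the number of atoms small, \citet{liang2024} project each iterate onto two atoms. For $F$ supported on $[0,H+1-h]$, let $\Pi_hF$ be the distribution on $\{0,H+1-h\}$ whose upper atom has mass
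\[
\int q_h\,dF,\qquad\text{where}\quad q_h(x)\triangleq\frac{e^{\beta x}-1}{e^{\beta(H+1-h)}-1}\in[0,1].
\]
The projection preserves $\int e^{\beta x}\,dF$, and hence $\U$. It does not increase $d$, since
\[
d(\Pi_hF,\Pi_hG)=\Big|\int q_h\,dF-\int q_h\,dG\Big|\le d(F,G).
\]
At a visited pair, put $F=[\hat\cT^k_h\nu^k_{h+1}](s,a)$ and $c=c^k_h(s,a)$. \texttt{RODI-OTP} takes $\eta^k_h(s,a)=\Pi_h\rO_cF$ with $b=r_h(s,a)+H-h$. \texttt{RODI-PTO} takes $\eta^k_h(s,a)=\rO_c\Pi_hF$ with $b=H+1-h$. Unvisited pairs keep $\delta_{H+1-h}$.

\begin{corollary}[Regret of \texttt{RODI-Rep}]\label{cor:rep}
Theorem~\ref{thm:mf} also holds for \texttt{RODI-OTP} and \texttt{RODI-PTO}.
\end{corollary}
\begin{proof}
Replace $\cT_h$ by $\Pi_h\cT_h$ in \eqref{eq:eval} and in the definition of $\cE$. By the two properties of $\Pi_h$, relations \eqref{eq:nonexp} and \eqref{eq:value} remain true. Backward induction with \eqref{eq:value} shows that every $V^\pi_h$ is unchanged. The proof of Proposition~\ref{prop:main} uses nothing else about $\cT_h$, so it suffices to check $\cG\subseteq\cE$ again.

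Unvisited pairs are handled as before. At a visited pair, let $G=[\cT_h\nu^k_{h+1}](s,a)$, so that $d(F,G)\le c$ by \eqref{eq:emp}. For \texttt{RODI-OTP}, apply Lemma~\ref{lem:op} to $F$ and $G$, and then project both $\rO_cF$ and $G$. For \texttt{RODI-PTO}, apply it to $\Pi_hF$ and $\Pi_hG$.
\end{proof}

\section{RODI-MB}
\texttt{RODI-MB} \citep[Algorithm 2]{liang2024} places the optimism in the transition model. At a visited pair, it takes
\[
\eta^k_h(s,a)=\sum_{s'}\tilde p(s')\,\nu^k_{h+1}(s')(\cdot-r_h(s,a)),
\]
where the probability vector $\tilde p$ maximizes the EntRM of this mixture subject to $\|\tilde p-\hat P^k_h(\cdot|s,a)\|_1\le c^k_h(s,a)$. Unvisited pairs again receive $\delta_{H+1-h}$.

By \eqref{eq:value} with $\tilde p$ in place of $P_h(\cdot|s,a)$, the maximizing models, the greedy actions and the new values depend on $\nu^k_{h+1}$ only through the numbers $e^{\beta\U(\nu^k_{h+1}(s'))}$. \texttt{ROVI} \citep[Algorithm 3]{liang2024} is the implementation that stores only these numbers, with all maxima taken in the order given by $\U$. It therefore plays the same policies.

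\begin{theorem}[Regret of \texttt{RODI-MB}/\texttt{ROVI}]\label{thm:mb}
Theorem~\ref{thm:mf} also holds for \texttt{RODI-MB} and \texttt{ROVI}.
\end{theorem}
\begin{proof}
On $\cG$, the true vector $P_h(\cdot|s,a)$ is feasible at every visited pair. Hence $\U(\eta^k_h(s,a))\ge\U([\cT_h\nu^k_{h+1}](s,a))$. Two feasible vectors are within total variation distance $c^k_h(s,a)$, and by \eqref{eq:mix} so are the resulting mixtures. Unvisited pairs are handled as before. Thus $\cG\subseteq\cE$, and Lemma~\ref{lem:good} and Proposition~\ref{prop:main} finish the proof.
\end{proof}

\section{Discussion}
\subsection{Comparison with Earlier Proofs}
\paragraph{Exponential recursions.}
For $\beta>0$, \citet{fei2021} and \citet{liang2024} follow the gap $\Delta_h$ between exponential utilities. Their recursions have the form
\[
\Delta_h\le e^{\beta r_h}\Delta_{h+1}+\mathcal{O}\big((e^{\beta(H+1-h)}-1)c_h\big)+\text{martingale difference}.
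\]
The weight appears because a reward multiplies an exponential utility. The same reward only shifts a distribution, which has no effect on total variation. So \eqref{eq:rec} has no weights, no step-dependent ranges and no sign cases. For $\beta>0$, the explicit estimate in the proof of \citet{liang2024} has a smaller numerical constant than ours, but it carries $e^{\beta(H+1)}-1$. Ours has the factor $e^{|\beta|H}-1$ of the stated theorem, uniformly in $\beta$.

\paragraph{Simulation lemmas.}
In the approach of \citet{bastani2022} and \citet{chen2024}, a recursion like \eqref{eq:rec} is first unrolled into an expectation over trajectories. A second argument must then relate these expectations to the data actually collected. The product \eqref{eq:M} does both jobs at once, and it is evaluated only along the observed trajectories. Its mean is exactly one whether or not the confidence bounds hold, so no stopping or truncation is needed. The additive cost in \eqref{eq:sum} is $2\iota$, where the Azuma--Hoeffding step costs order $\sqrt{HK\iota}$ on the same scale. Logarithmic terms of this kind are usually obtained from Freedman's inequality \citep[see, for example,][]{lee2025}.

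\subsection{Distributional Perspective}
The proof gives more than a bound on values. For \texttt{RODI-MF} and \texttt{RODI-MB}, it shows that with probability at least $1-\delta$,
\[
\sum_{k=1}^Kd\big(\nu^k_1(s^k_1),\nu^{\pi^k}_1(s^k_1)\big)\le14H\sqrt{S^2AK\iota}.
\]
These algorithms thus learn the return distributions of the policies they play, at a rate that does not depend on $\beta$. \citet{liang2024} interpret $L_H$ as the Lipschitz constant of the EntRM, and in the present proof it enters in no other way.

\section{Closing Remarks}
We have derived the regret upper bounds of \citet{liang2024} from two facts about a single update: it does not lower the risk value, and it is accurate in total variation. One product of mean one then sums the errors over all steps and episodes.

The argument does not narrow the gap to the known lower bound, since Lemma~\ref{lem:lip} charges every error at the worst-case rate $L_H$. It would be interesting to know whether a variance-sensitive version of \eqref{eq:M} gives equally short proofs for algorithms with sharper guarantees.

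\end{document}
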